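# A Sign Test for Minimal Sensing in Unknown Input Multi-Observer Estimation of LTI Systems under Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar measurement channels are needed to estimate the state of a discrete-time Linear Time Invariant (LTI) system when $q$ of its $p>2q$ actuators suffer unbounded attacks. A channel is a linear time-invariant filter, of any order, of the plant output. At least $2q$ channels are needed, and we find a sign condition on the directions of the real unstable poles and zeros that every design with $2q$ channels must satisfy. If $CB$ has full column rank and the unstable poles and zeros are disjoint and of geometric multiplicity one, this condition, together with a support condition, is also sufficient. This determines the minimal number of channels, and a bank of Unknown Input Observers (UIOs) attains it. When the channels may use the whole state and each unstable mode is geometrically simple and driven by every actuator, $2q$ channels suffice exactly when a matrix of modal signs has sign-rank at most $2q$. For such plants we obtain the complexity of the design problem and, if all nonzero modes have these properties, the optimal convergence rate. The test also governs static sensors in plants with sufficiently many, sufficiently varied stable modes.

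## I. INTRODUCTION

In a networked control system, an adversary who gains access to an actuator link can inject signals of arbitrary size. The defender does not know which links are compromised, and must reconstruct the state from measurements that it can trust. Each trusted measurement has to be built, transmitted and protected, so it matters how few of them are enough.

Yang, Murguia, Kuijper and Nešić [1], [2], building on [3], tolerate $q$ attacked actuators with a bank of UIOs. Their bank needs a UIO for *every* set of $2q$ actuators, and hence at least $2q$ outputs. Their examples of the bank in [1] use exactly $2q$. For *given* sensors, estimation and attack identification are characterized by zeros, strong observability and sparse invertibility [4]–[7]. Generic systems with $2q+1$ outputs tolerate $q$ attacks [8], in line with the fact that generic tall systems have no zeros [9]. These results do not say when $2q$ outputs can be *designed* to work. In that case all $\binom{p}{2q}$ subsystems are square, and one choice of sensors must make all of them minimum phase. The theory of squaring down [10], [11] treats a single square system.

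In this manuscript we solve this simultaneous design problem for a large class of plants. We allow each measurement channel to be a linear filter of the output, and we allow any causal estimator. The results are as follows.

1. For every plant, a successful design with $2q$ channels obeys a sign law. The sign pattern of each real unstable pole direction must occur in the row space of the first Markov parameter of the filtered plant. That of each real unstable zero direction must occur in its kernel (Theorem 1).
2. Suppose that $\operatorname{rank}(CB)=p$ and that the unstable poles and zeros are disjoint and geometrically simple. Then the sign law and a support condition are the only obstructions. This gives all attainable first Markov parameters and the exact minimal number of channels (Theorems 2 and 3).
3. Suppose also that $C=I$ and that every actuator drives the modes concerned. Then the test is a bound on a sign-rank. It gives the optimal rate with $2q$ channels. For diagonal $A$ it is polynomial for $q=1$ and NP-hard for each $q\ge2$ (Section V).
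4. The same test decides whether $2q$ freely chosen *static* sensors suffice, once enough stable modes from a rich sequence are present (Theorem 4).

The closest result in spirit is the parity interlacing theorem for strong stabilization [12]. From it and from [13] we borrow interpolation by functions without unstable zeros. Conditions on many minors at once also arise in the study of integrity against loop failures [14]. For simultaneous stabilization of three or more plants, conditions on the real axis are known to be insufficient [15]. Here they suffice, apart from the support condition, for any number of subsystems. The reason is that multiplying each input by a zero-free function preserves the minimum phase property of all the subsystems at once.

Section II collects notation and a theorem of the alternative. Section III states the problem, and Section IV determines the number of channels. Section V treats rates and complexity, and Section VI treats static sensors. Section VII concludes.

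## II. PRELIMINARIES

### A. Notation

For $J\subseteq\{1,\dots,p\}$, $V_J$ denotes the columns of a matrix $V$ indexed by $J$, and $v_J$ the corresponding entries of a vector $v$. As in [1], we write $b_J$ for $B_J$. The sign pattern of $v\in\mathbb R^p$ is $\operatorname{sgn}(v)\in\{-1,0,1\}^p$. A matrix $V\in\mathbb R^{2q\times p}$ has *full spark* if all its $2q\times2q$ minors are nonzero. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with those signs; it is zero for an empty matrix.

We fix a target rate $\rho\in(0,1]$. Ordinary exponential convergence corresponds to $\rho=1$. We use the delay variable $s=1/z$ and the disc
$$\Delta=\{s\in\mathbb C:|s|\le1/\rho\}.$$
The ring $\mathcal O$ consists of the real power series with radius of convergence greater than $1/\rho$. We write $f\equiv g\pmod\chi$ if $(f-g)/\chi$ has entries in $\mathcal O$.

### B. Sign patterns in a subspace

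A nonzero vector of a subspace is *elementary* if its support is minimal. The following is [16, Theorem 22.6], applied to the intervals $(0,\infty)$, $\{0\}$ and $(-\infty,0)$.

**Lemma 1.** *Let $\mathcal L\subseteq\mathbb R^p$ be a subspace and let $\beta\in\mathbb R^p$. If no vector of $\mathcal L$ has sign pattern $\operatorname{sgn}(\beta)$, then $\mathcal L^\perp$ has an elementary vector $\alpha$ with $\alpha_i\beta_i\ge0$ for all $i$ and $\alpha^\top\beta>0$.*

If $V\in\mathbb R^{2q\times p}$ has full spark, the elementary vectors of its kernel have exactly $2q+1$ nonzero entries. Those of its row space have exactly $2q-1$ zero entries. In both cases the support determines the vector up to a factor.

## III. MULTI-OBSERVER ESTIMATION FROM FILTERED OUTPUTS

We study the system
$$x^+=Ax+B(u+a),\qquad y=Cx,\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^{n_y}$, the input $u\in\mathbb R^p$ is known, and $a$ is the attack. The following is in force throughout.

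**Assumption 1.** The matrix $B$ has full column rank and $1\le q<p/2$. The attack is supported on an unknown constant set $W$ with $\operatorname{card}(W)\le q$, and is otherwise arbitrary.

### A. The bank of partial UIOs

The estimator of [1] requires, for every $J$ with $\operatorname{card}(J)\le2q$:

**(c₃)** $\operatorname{rank}(Cb_J)=\operatorname{card}(J)$.

**(c₄)** There are $L_J,E_J$ and a Schur matrix $N_J$ such that, with $T_J=I-E_JC$,
$$N_JT_J+L_JC=T_JA,\qquad T_Jb_J=0.$$

The observer
$$z_J^+=N_Jz_J+T_JBu+L_Jy,\qquad \hat x_J=z_J+E_Jy$$
then has error dynamics $e_J^+=N_Je_J$ whenever $J\supseteq W$. The bank selects the set $J$ of size $q$ that minimizes $\max_S|\hat x_J-\hat x_S|$, the maximum being over its supersets $S$ of size $2q$. The proof of [1, Theorem 1] shows that the selected error is at most $3\max_{J\supseteq W}|e_J|$.

### B. Admissible channels

We let the estimator receive only the $m$ scalar channels
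$$v(k)=\sum_{j=0}^dH_jy(k-j)\in\mathbb R^m,\qquad H(s)=\sum_{j=0}^dH_js^j.\tag{2}$$
The order $d$ is free. Taking $C=I$ means that the sensors can be chosen freely, and $d=0$ means that they are static.

Equations (1)–(2) form a system $(\bar A,\bar B,\bar C)$ of the form (1), with output $v$ and state
$$\xi(k)=(x(k),y(k-1),\dots,y(k-d)).$$
The whole initial state $\xi(0)$ is unknown.

We call $H$ *admissible* if some causal estimator using $u$ and $v$, possibly nonlinear and time-varying, achieves
$$|\hat x(k)-x(k)|\le\bar c\,\bar\lambda^k|\xi(0)|\tag{3}$$
for all $k$, $u$, $\xi(0)$ and all attacks, with constants $\bar c>0$ and $0<\bar\lambda<\rho$. Let $m(\rho)$ be the least number of rows of an admissible $H$, with $m(\rho)=\infty$ if there is none.

Define
$$P^H_S(s)=\begin{bmatrix}I-sA&-b_S\\H(s)C&0\end{bmatrix},\qquad P(s)=\begin{bmatrix}I-sA&-B\\C&0\end{bmatrix}.$$
The next lemma adapts standard arguments [4], [6], [17] to this setting.

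**Lemma 2.** *The following are equivalent.*

1. *$H$ is admissible.*
2. *$P_S^H(s)$ has full column rank for all $s\in\Delta$ and all $S$ with $\operatorname{card}(S)=2q$.*
3. *$(\bar A,\bar B,\bar C)$ satisfies (c₃) and (c₄), with every $N_J$ of spectral radius less than $\rho$.*

***Proof:*** (1 ⇒ 2) Let $(x_0,\alpha)\ne0$ be in the kernel of $P_S^H(s_0)$, with $s_0\in\Delta$. Then $x_0\neq0$, since $b_S$ is injective.

If $s_0\ne0$, then $u=0$, $x(k)=s_0^{-k}x_0$ for $k\geq-d$, and $a_S(k)=s_0^{-k-1}\alpha$ define a complex trajectory with $v=0$. Its real or its imaginary part has a state that is not $O(\bar\lambda^k)$. Split $S$ into two sets of size $q$. That real trajectory is the difference of two trajectories, each attacked on one of these sets. The two produce the same estimates, which contradicts (3).

If $s_0=0$, take $(x_0,\alpha)$ real, $\xi(0)=0$ and $a_S(0)=\alpha$. Then $v(0)=v(1)=0$ and $x(1)=x_0$. The same splitting, with both initial states zero, contradicts (3).

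(2 ⇒ 3) The rank condition passes to all $J$ with $\operatorname{card}(J)\le2q$. At $s=0$ it says that $\bar C\bar b_J=H_0Cb_J$ is injective, which is (c₃). Put $E_J=\bar b_J(\bar C\bar b_J)^\dagger$, so that $T_J\bar b_J=0$.

Suppose that $T_J\bar A\xi=z\xi$ and $\bar C\xi=0$, with $|z|\ge\rho$. Then $(zI-\bar A)\xi\in\operatorname{im}\bar b_J$. Hence $\xi=(x,z^{-1}Cx,\dots,z^{-d}Cx)$, and $(x,\alpha)\in\ker P^H_J(1/z)$ for some $\alpha$. Thus $\xi=0$. By pole placement, some $N_J=T_J\bar A-K_J\bar C$ has spectral radius less than $\rho$. Then $L_J=K_J+N_JE_J$ gives (c₄).

(3 ⇒ 1) Use the bank of Section III-A with all initial estimates zero. ∎

In particular, $m(\rho)\ge2q$.

**Remark 1.** Recursive filters $\sum_jM_jv(k-j)=\sum_jH_jy(k-j)$, with $M_0=I$ and unknown initial values, do no better. The trajectories in the first part of the proof show that their numerator $H$ must satisfy statement 2.

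**Example 1:** The case $m=2q$ is delicate even in small systems. Examples 2 and 5 of [1] have $n_y=2q=2$, and $\ker C$ is spanned by $x_0=(2,-1,-1)^\top$. In both, the last row of $A$ is $(1,0,0.3)$ and $b_1,b_2$ span the first two coordinates. Hence $(-1.7I-A)x_0\in\operatorname{im}b_{\{1,2\}}$. As printed, these examples therefore violate (c₄) for $J=\{1,2\}$.

Other sensors do work. In Example 5 of [1], the choice $y=(x_1,\,x_2-x_3)$ satisfies (c₃), and the three square subsystems have zeros $0.45$, $0.7$ and $0.3$. We now ask when such a repair is possible.

## IV. THE MINIMAL NUMBER OF CHANNELS

A *slow pole* is an eigenvalue $\lambda$ of $A$ with $|\lambda|\ge\rho$. Its *directions* are the vectors $\beta=B^\top w$, where $w\ne0$ and $w^\top A=\lambda w^\top$.

A *slow zero* is a number $z$ with $|z|\ge\rho$ such that $P(1/z)$ has a nonzero kernel vector $(x_0,\gamma)$. Its *directions* are the corresponding vectors $\gamma$. For $\rho=1$, "slow" means "unstable".

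We call $V\in\mathbb R^{2q\times p}$ *compatible* with the plant if it has full spark and the following hold.

**(c₅)** Every direction of a slow pole has at most $2q-1$ zero entries. Every direction of a slow zero has at least $2q+1$ nonzero entries.

**(c₆)** For every real direction $\beta$ of a real slow pole, the row space of $V$ contains a vector with sign pattern $\operatorname{sgn}(\beta)$.

**(c₇)** For every real direction $\gamma$ of a real slow zero, the kernel of $V$ contains a vector with sign pattern $\operatorname{sgn}(\gamma)$.

The support condition (c₅) does not involve $V$. In the language of [18], (c₆) and (c₇) ask for a realizable uniform oriented matroid of rank $2q$ in which the poles give covectors and the zeros give vectors.

### A. Necessity

**Theorem 1.** *Consider any system (1) satisfying Assumption 1. If $H$ has $2q$ rows and is admissible, then $V=H_0CB$ is compatible.*

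***Proof:*** For $M\in\mathbb R^{n\times2q}$, put
$$\Phi(s;M)=\det\begin{bmatrix}I-sA&-M\\H(s)C&0\end{bmatrix},\qquad\phi_S(s)=\Phi(s;b_S).$$
Then $\Phi(0;M)=\det(H_0CM)$. By Lemma 2, the real polynomials $\phi_S$ have no zero in $\Delta$. Hence $V$ has full spark, and
$$\operatorname{sgn}\phi_S(s)=\operatorname{sgn}\det V_S\qquad\text{for all real }s\in\Delta.\tag{4}$$

*Condition (c₅).* Let $\operatorname{card}(S)=2q$. If $\beta_S=0$, then $(w^\top,0)$ is a left null vector of the square matrix $P_S^H(1/\lambda)$. If $\operatorname{supp}(\gamma)\subseteq S$, then $(x_0,\gamma_S)$ is a null vector of $P_S^H(1/z)$. Lemma 2 excludes both.

*Condition (c₆).* Suppose it fails for a pole $\lambda$ with direction $\beta=B^\top w$. Lemma 1 gives an elementary $\alpha^*\in\ker V$ with $\alpha_i^*\beta_i\ge0$ for all $i$ and $\beta^\top\alpha^*>0$. Let $J=\{i_0<\dots<i_{2q}\}$ be its support. Define a vector $\alpha(s)$ supported on $J$ by
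$$\alpha_{i_l}(s)=(-1)^l\phi_{J\setminus\{i_l\}}(s).$$
By Cramer's rule for $V_J$, the vector $\alpha(0)$ is a nonzero multiple of $\alpha^*$. By (4), $\alpha(1/\lambda)$ has the same signs as $\alpha(0)$. Therefore $\beta^\top\alpha(1/\lambda)\ne0$.

On the other hand, $P_J^H(s)$ has one more column than rows. By Cramer's rule, $\alpha_J(s)$ is the lower block of one of its null vectors. Hence $B\alpha(s)\in\operatorname{im}(I-sA)$ for every $s$. Multiplying by $w^\top$ at $s=1/\lambda$ gives $\beta^\top\alpha(1/\lambda)=0$, a contradiction.

*Condition (c₇).* Suppose it fails for a zero $z$ with kernel vector $(x_0,\gamma)$. Lemma 1 gives an elementary $\eta^*$ in the row space of $V$ with $\eta_i^*\gamma_i\ge0$ for all $i$ and $\gamma^\top\eta^*>0$. Let $J$ be the set of its $2q-1$ zero positions, and put
$$\eta_i(s)=\Phi(s;[b_J\ \ b_i]).$$
The vector $\eta(0)=(\det[V_J\ V_i])_i$ is a nonzero multiple of $\eta^*$. Each $\eta_i$ is identically zero or equals $\pm\phi_{J\cup\{i\}}$. So (4) gives $\gamma^\top\eta(1/z)\ne0$.

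However, $\gamma^\top\eta(1/z)=\Phi(1/z;[b_J\ \ B\gamma])$. This determinant vanishes, because its matrix has the null vector $(x_0,0,1)$. This is a contradiction. ∎

### B. Sufficiency

**Assumption 2.** We have $\operatorname{rank}(CB)=p$. The kernels of $I-sA$ and of $P(s)$ have dimension at most one for $s\in\Delta$. No slow pole is a slow zero.

Jordan blocks and complex poles and zeros are allowed. If $C=I$, there are no zeros, and the assumption only asks that the slow poles have geometric multiplicity one.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $V$ be compatible. Then there is an admissible $H$ with $2q$ rows and $H_0CB=V$.*

***Proof:*** Put $G(s)=C(I-sA)^{-1}B$. For any $H$ over $\mathcal O$ with $2q$ rows,
$$\det P_S^H=\det(I-sA)\,\det(HG)_S.\tag{5}$$
We construct a target $F$ for which $\det(I-sA)\det F_S$ is zero-free in $\Delta$ for every $S$. We then solve $HG=F$.

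*Step 1: Smith forms.* Let $U_1(I-sA)U_2$ be the Smith form over $\mathbb R[s]$, with $U_1,U_2$ unimodular. By Assumption 2, only the last invariant factor can vanish in $\Delta$. Let $\chi$ be its monic factor formed by the roots in $\Delta$, with multiplicity. Let $w(s)^\top$ be the last row of $U_1$, and put $\beta(s)=B^\top w(s)$. Then
$$w^\top(I-sA)=\chi\,\ell^\top\tag{6}$$
for a polynomial vector $\ell$. The polynomial $\det(I-sA)/\chi$ has no zero in $\Delta$. At each root $s_0$ of $\chi$, the vector $\beta(s_0)$ is a direction of the slow pole $1/s_0$.

Since $CB$ is injective, so is $P(0)$. Let $U_3PU_4$ be the Smith form of $P$. Again only the last invariant factor can vanish in $\Delta$; let $\nu$ be its corresponding factor. Write the last column of $U_4$ as $f=(f_1,\gamma)$, with $\gamma$ of length $p$. Then $Pf\equiv0\pmod\nu$. At each root $s_0$ of $\nu$, the vector $\gamma(s_0)$ is a direction of the slow zero $1/s_0$.

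For a matrix $Y$ over $\mathcal O$ with $n+p$ columns, we have
$$Yf\equiv0\pmod\nu\quad\Longrightarrow\quad Y=Y'P\ \text{ for some }Y'\text{ over }\mathcal O.\tag{7}$$
Indeed, each column of $YU_4$ is then divisible in $\mathcal O$ by the corresponding invariant factor. Finally, $\chi$ and $\nu$ have no common root, and $\chi(0)\ne0$.

*Step 2: scaling the inputs.* We claim that there are real polynomials $h_1,\dots,h_p$ with $h_i(0)=0$, and a real polynomial vector $c$, such that $D=\operatorname{diag}(e^{h_1},\dots,e^{h_p})$ satisfies
$$c^\top VD\equiv\beta^\top\pmod\chi,\qquad VD\gamma\equiv0\pmod\nu.\tag{8}$$
We first solve these equations near each root.

Let $\chi(s_0)=0$ and $Z=\{i:\beta_i(s_0)=0\}$. By (c₅), $\operatorname{card}(Z)\le2q-1$. Choose $c^0$ such that $V^\top c^0$ vanishes exactly on $Z$. This is possible because no other column of $V$ lies in the span of $V_Z$. If $s_0$ is real, use (c₆) to take $c^0$ real with $\operatorname{sgn}(V^\top c^0)=\operatorname{sgn}\beta(s_0)$. Near $s_0$, set
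$$\tilde c=c^0+V_Z(V_Z^\top V_Z)^{-1}\beta_Z,\qquad g_i=\begin{cases}1,&i\in Z,\\ \beta_i/(V^\top\tilde c)_i,&i\notin Z.\end{cases}$$
Then $\tilde c(s_0)=c^0$ and $\tilde c^\top V\operatorname{diag}(g)=\beta^\top$.

Now let $\nu(s_0)=0$ and $J=\operatorname{supp}\gamma(s_0)$. By (c₅), $\operatorname{card}(J)\ge2q+1$. Choose $\kappa^0\in\ker V$ with support exactly $J$. A generic combination of the elementary vectors supported in $J$ will do. If $s_0$ is real, use (c₇) to take $\kappa^0$ real with the signs of $\gamma(s_0)$. Since $V_J$ is onto, the formulas
$$\kappa_{J^c}=\gamma_{J^c},\qquad\kappa_J=\kappa_J^0-V_J^\dagger V_{J^c}\gamma_{J^c}$$
define $\kappa(s)\in\ker V$ with $\kappa(s_0)=\kappa^0$. Set $g_i=\kappa_i/\gamma_i$ for $i\in J$, and $g_i=1$ otherwise. Then $V\operatorname{diag}(g)\gamma=V\kappa=0$ near $s_0$.

In both cases $g_i$ is holomorphic and nonzero near $s_0$. If $s_0$ is real, $g_i$ is *positive* on the nearby real axis. Thus each $g_i$ has a local logarithm, which we take real at real roots. At conjugate roots we make conjugate choices.

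The roots of $\chi\nu$ are nonzero. Hermite interpolation therefore gives real polynomials $h_i$ with $h_i(0)=0$ that match $\log g_i$ at every root, to the multiplicity of that root. In the same way it gives a real $c$ that matches $\tilde c$ at the roots of $\chi$. This proves (8).

*Step 3: the target.* The vector $c$ is nonzero at the roots of $\chi$, because $\beta$ is. Adding multiples of $\chi$ to its entries preserves this fact and (8). So we may first make $c_2$ a nonzero polynomial. We may then add $t\chi$ to $c_1$, with $t\in\mathbb R$ chosen so that the result vanishes at no root of $c_2$ outside the roots of $\chi$.

The entries of $c$ are now coprime, so $c^\top$ is the first row of a unimodular real polynomial matrix $Q$. Define
$$F=\operatorname{diag}(1/\chi,1,\dots,1)\,QVD.$$
For every $S$ with $\operatorname{card}(S)=2q$,
$$\det(I-sA)\det F_S=\frac{\det(I-sA)}{\chi}\,\det Q\,\det V_S\prod_{i\in S}e^{h_i}.\tag{9}$$
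The right-hand side has no zero in $\Delta$.

*Step 4: the filter.* Let $e_1$ be the first unit vector of $\mathbb R^{2q}$. By (8), $F=e_1\beta^\top/\chi+R$ with $R$ over $\mathcal O$. By (6), this reads $F=YX$, where
$$Y=[\,e_1\ell^\top\ \ R\,],\qquad X=\begin{bmatrix}(I-sA)^{-1}B\\I\end{bmatrix}.$$

Near a root of $\nu$, both $(I-sA)^{-1}$ and $1/\chi$ are holomorphic. There $f-X\gamma$ is divisible by $\nu$, since $Pf$ is. So is $F\gamma$, by (8). Hence
$$Yf=Y(f-X\gamma)+F\gamma\equiv0\pmod\nu.$$
By (7), $Y=[K\ \ \tilde H]P$ with $K,\tilde H$ over $\mathcal O$. The blocks of $PX$ are $0$ and $G$, so $F=\tilde HG$.

By (5), (9) and continuity, no $\det P_S^{\tilde H}$ vanishes on the compact disc $\Delta$. The Taylor polynomials of $\tilde H$ converge uniformly on $\Delta$. One of them, $H$, therefore has the same property, and it is admissible by Lemma 2.

Finally, $H_0CB=F(0)$ is an invertible matrix times $V$. Multiplying $H$ by the inverse of that matrix completes the proof. ∎

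### C. The exact count

**Theorem 3.** *Under Assumptions 1 and 2,*
$$m(\rho)=\begin{cases}\infty,&\text{if a slow zero has a direction with at most }2q\text{ nonzero entries},\\2q,&\text{if a compatible matrix exists},\\2q+1,&\text{otherwise.}\end{cases}$$
*In the last two cases, almost every constant $H$ with $2q+1$ rows is admissible.*

***Proof:*** In the first case, statement 2 of Lemma 2 fails for every $H$. Outside that case it holds for $H=I$. In view of Theorems 1 and 2, it remains to prove the last sentence. This is the usual dimension count for tall systems.

Fix $S$. Let $\Omega$ be the set of $s\in\mathbb C$ at which $P_S^I(s)$ is injective and $\dim\ker(I-sA)\le1$. It contains $\Delta$ and has finite complement. Consider the complex variety
$$\mathcal Z=\{(s,[x:\alpha])\in\Omega\times\mathbb P^{n+2q-1}:(I-sA)x=b_S\alpha\}.$$
Its fibres over $\Omega$ have dimension $2q-1$, except for finitely many of dimension at most $2q$. Hence $\dim\mathcal Z\le2q$.

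On $\mathcal Z$ we have $Cx\ne0$. So at each point of $\mathcal Z$, the equation $HCx=0$ imposes $2q+1$ independent linear conditions on $H$. The complex matrices $H$ that satisfy it at some point of $\mathcal Z$ thus lie in a proper algebraic subset. The real points of that subset have measure zero. Take the union over $S$ and apply Lemma 2. ∎

**Example 2:** Let Assumption 2 hold, with exactly one real slow pole and one real slow zero, of real directions $\beta$ and $\gamma$. Suppose that no direction of any slow pole or zero has a zero entry. Then, for every $q<p/2$,
$$m(\rho)=2q\iff\operatorname{sgn}(\gamma)\ne\pm\operatorname{sgn}(\beta).$$
Necessity holds because the row space and the kernel of $V$ are orthogonal. For sufficiency, choose orthogonal vectors $\beta',\gamma'$ with these signs. Choose $V$ of rank $2q$ with $\beta'$ in its row space and $\gamma'$ in its kernel, and perturb it slightly to full spark. Thus a single pole and a single zero with matching signs force the extra channel for every $q$.

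**Example 3:** The multiplicity condition in Assumption 2 cannot be dropped. The argument follows the use of omitted values in [15]. Take $q=1$, $\rho=1$, $C=I$, $A=\operatorname{diag}(2I_2,\lambda I_2)$ with $\lambda>2$, and
$$B=\begin{bmatrix}V'\\V''\end{bmatrix},\qquad V'=\begin{bmatrix}1&1&1&1\\0&1&2&3\end{bmatrix},\qquad V''=\begin{bmatrix}1&1&1&2\\0&1&3&8\end{bmatrix}.$$
The matrix $B$ is invertible. In both blocks the columns have positive first entries and increasing slopes. The two row spaces therefore have the same sign patterns, and $V'$ is compatible.

Suppose that $H=[H'\ H'']$ has two rows and is admissible. The $\phi_S$ are the minors of $(1-\lambda s)H'V'+(1-2s)H''V''$. They satisfy
$$\phi_{12}\phi_{34}-\phi_{13}\phi_{24}+\phi_{14}\phi_{23}=0.$$
Hence $\phi_{12}\phi_{34}/(\phi_{13}\phi_{24})$ is holomorphic in the unit disc and omits $0$ and $1$. It equals $1/4$ at $s=1/2$ and $1/9$ at $s=1/\lambda$.

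By Montel's theorem, the holomorphic functions omitting $0$ and $1$ are equicontinuous at $1/2$ in the spherical metric. So no such $H$ exists when $\lambda$ is close enough to $2$.

## V. CONVERGENCE RATE AND COMPLEXITY

In this section the channels may use the whole state.

**Assumption 3.** We have $C=I$. The slow poles have geometric multiplicity one, and their directions have no zero entries.

Let $\Sigma_\rho$ be the $\pm1$ matrix with one row $\operatorname{sgn}(\beta)^\top$ for each real slow pole. Its entries record whether each actuator pushes each mode up or down.

**Corollary 1.** *Under Assumptions 1 and 3, $m(\rho)=2q$ if the sign-rank of $\Sigma_\rho$ is at most $2q$, and $m(\rho)=2q+1$ otherwise.*

***Proof:*** There are no zeros, and (c₅) holds. Condition (c₆) says that $\Sigma_\rho=\operatorname{sgn}(\Gamma V)$ for some $\Gamma$. Such a factorization with $V\in\mathbb R^{2q\times p}$ exists exactly when the sign-rank is at most $2q$. The sign constraints are strict, so $V$ can be perturbed to full spark. Apply Theorem 3. ∎

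The signs also limit the speed of estimation, even in stable plants.

**Corollary 2.** *Let Assumption 1 hold, and let Assumption 3 hold for every $\rho\in(0,1]$. List the distinct nonzero real eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Let $j$ be the least index for which the sign patterns of $\lambda_1,\dots,\lambda_j$ form a matrix of sign-rank greater than $2q$. Put $\rho^*=|\lambda_j|$, or $\rho^*=0$ if there is no such index.*

*Then $2q$ channels can achieve (3) with $\bar\lambda<\rho$ if and only if $\rho>\rho^*$. With $2q+1$ static channels, every $\rho\in(0,1]$ is achievable.*

***Proof:*** If $\rho\le\rho^*$, then $\Sigma_\rho$ contains the first $j$ rows. If $\rho>\rho^*$, it is a submatrix of a matrix of sign-rank at most $2q$. Apply Corollary 1 and Theorem 3. ∎

Deciding whether a $\pm1$ matrix has sign-rank at most $2$ takes polynomial time. Deciding whether it has sign-rank at most $3$ is NP-hard [19], [20], and in fact complete for the existential theory of the reals, $\exists\mathbb R$ [21, Section 2.3].

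**Corollary 3.** *Let $\rho=1$, and consider rational plants with diagonal $A$ that satisfy Assumptions 1 and 3. Deciding whether $m(1)=2q$ takes polynomial time for $q=1$. It is $\exists\mathbb R$-complete, and hence NP-hard, for each fixed $q\ge2$.*

***Proof:*** The upper bounds follow from Corollary 1. For hardness, note that
$$\Sigma\mapsto\begin{bmatrix}\Sigma&\mathbf 1\\\Sigma&-\mathbf 1\end{bmatrix}$$
raises the sign-rank by exactly one. It clearly adds at most one. Conversely, in any realization of the new matrix, a positive combination of the two copies of a row has last entry zero. These combinations realize $\Sigma$ and lie in a proper subspace of the row space.

Apply this map $2q-3$ times to an instance of the rank-three problem, and repeat columns until $p>2q$. If the result $\Sigma'$ has $r$ rows, take
$$A=\operatorname{diag}(2,3,\dots,r+1,\mathbf 0_p),\qquad B=\begin{bmatrix}\Sigma'\\I_p\end{bmatrix},$$
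where $\mathbf 0_p$ is the $p\times p$ zero matrix. Then $\Sigma_1=\Sigma'$, and Corollary 1 applies. ∎

## VI. STATIC SENSORS

The sensors in [1] are static. We now show that the fast modes of a large plant can take over the role of the filter.

Given pairs $(\mu_j,\theta_j)\in(-\rho,\rho)\times\mathbb R^p$ for $j\ge1$, define
$$A^{(r)}=\operatorname{diag}(A,\mu_1,\dots,\mu_r),\qquad B^{(r)}=[\,B^\top\ \theta_1\ \cdots\ \theta_r\,]^\top.$$
Call the sequence *rich* if $\psi=0$ is the only holomorphic map $\{|\mu|<\rho\}\to\mathbb C^p$ with $\theta_j^\top\psi(\mu_j)=0$ for all $j$.

For example, independent samples from a distribution whose support has an interior point are almost surely rich. They are dense in an open set, on which $\theta^\top\psi(\mu)$ must then vanish.

**Theorem 4.** *Let $(A,B,I)$ satisfy Assumptions 1 and 2, and let the sequence $(\mu_j,\theta_j)$ be rich.*

1. *If $(A,B,I)$ has a compatible matrix, then for all sufficiently large $r$ there is $C^{(r)}\in\mathbb R^{2q\times(n+r)}$ such that $(A^{(r)},B^{(r)},C^{(r)})$ satisfies (c₃) and (c₄), with every $N_J$ of spectral radius less than $\rho$.*
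2. *Otherwise, for every $r$, no $2q$ channels are admissible, whether static or filtered, while $2q+1$ static sensors suffice.*

***Proof:*** The plant $(A^{(r)},B^{(r)},I)$ has the same slow poles and directions as $(A,B,I)$, and it has no zeros. Statement 2 thus follows from Theorem 3.

For statement 1, let $\mathcal A$ be the real Banach space obtained by closing $\mathbb R[s]^p$ in the supremum norm on $\Delta$. We claim that the functions $\theta_j/(1-\mu_js)$ span a dense subspace of $\mathcal A$.

Let a continuous linear functional $\Lambda$ annihilate them. With $e_i$ the unit vectors of $\mathbb R^p$, put
$$\psi_i(\mu)=\sum_{k\ge0}\Lambda(s^ke_i)\mu^k.$$
The series converges for $|\mu|<\rho$, and
$$\theta_j^\top\psi(\mu_j)=\Lambda\big(\theta_j/(1-\mu_js)\big)=0.$$
Richness gives $\psi=0$, so $\Lambda=0$. The claim follows from the Hahn–Banach theorem.

Take an admissible $H$ with $2q$ rows from Theorem 2. Choose real coordinates in which $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries exactly the slow poles, and write $H_j=[H_{j1}\ H_{j2}]$. Put
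$$C_0=\Big[\sum_jH_{j1}A_1^{-j}\quad 0\Big].$$
Since $(s^jI-A_1^{-j})(I-sA_1)^{-1}$ is a polynomial matrix,
$$H(s)(I-sA)^{-1}B=C_0(I-sA)^{-1}B+R(s)$$
with $R$ over $\mathcal O$. By a Schur complement,
$$\det P_S^H=\det\begin{bmatrix}I-sA&-b_S\\C_0&R_S\end{bmatrix}.\tag{10}$$

These determinants have no zero in $\Delta$. This remains true when $R$ is replaced by a sufficiently close uniform approximation. By the claim, applied to each row, the approximation can be taken of the form
$$R'=\sum_{j=1}^r\frac{c_j\theta_j^\top}{1-\mu_js},\qquad c_j\in\mathbb R^{2q},$$
for every sufficiently large $r$.

Set $C^{(r)}=[C_0\ c_1\ \cdots\ c_r]$. The determinant of the square subsystem $S$ of the enlarged plant equals $\prod_j(1-\mu_js)$ times the right-hand side of (10) with $R'$ in place of $R$. It has no zero in $\Delta$, and Lemma 2 concludes the proof. ∎

**Example 4:** Consider a rod with heat generation and $p\ge3$ point actuators,
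$$\partial_t\vartheta=\partial_\zeta^2\vartheta+\omega\vartheta+\sum_{i=1}^p\delta_{\zeta_i}(u_i+a_i),\qquad\vartheta(t,0)=\vartheta(t,1)=0.$$
Let $9\pi^2<\omega<16\pi^2$. Let the positions $\zeta_i\in(0,1)$ be distinct rationals other than $1/3$, $1/2$ and $2/3$. Hold the inputs constant over sampling periods of length $\tau$, and take $q=1$ and $\rho=1$.

Mode $j$ has eigenvalue $e^{\tau(\omega-j^2\pi^2)}$, so three modes are unstable. Its input row is a positive multiple of $(\sin j\pi\zeta_i)_i$. These vectors are periodic in $j$, and they span $\mathbb R^p$ because the discrete sine transform is invertible. The eigenvalues are distinct and tend to $0$. The identity theorem, applied along each residue class of $j$, shows that every tail of the modes is rich. So Theorem 4 applies, with $(A,B)$ any truncation that includes the unstable modes and has $B$ injective.

The column of $\Sigma_1$ belonging to an actuator depends only on the interval that contains it:

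| Interval | $(0,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,1)$ |
|---|---|---|---|---|
| Signs of modes 1, 2, 3 | $+++$ | $++-$ | $+--$ | $+-+$ |

A plane through the origin of $\mathbb R^3$ misses at least one of the four pairs of opposite open orthants. It can be chosen to miss only a prescribed pair. Hence the sign-rank is at most two exactly when one of the four patterns is absent.

Therefore, in every sufficiently fine modal truncation, *two static sensors with freely chosen spatial weights can tolerate one attacked actuator if and only if one of the four intervals contains no actuator.* Actuators at $0.2,\,0.4,\,0.6,\,0.8$ need three sensors. Moving the second one to $0.3$ makes two enough.

**Remark 2.** Without fast modes, filtering can be necessary. Take $q=1$, $\rho=1$, $A=\operatorname{diag}(2,3,4)$, and an orthogonal $3\times3$ matrix $B$ with no zero entries. At most three of the four sign patterns occur, so two filtered channels suffice. Two static sensors with kernel vector $x_0\neq0$ would need $|(B^\top Ax_0)_i|<|(B^\top x_0)_i|$ for each $i$, by Lemma 2. This contradicts $|Ax_0|\ge2|x_0|$.

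## VII. CONCLUSION

We have shown that a bank of UIOs with $2q$ measurement channels must obey a sign law on the real slow poles and zeros, and that no other estimator satisfying (3) escapes it. Under Assumption 2, this law and a support condition are the only obstructions, and they determine the minimal number of channels. For freely chosen sensors and geometrically simple modes driven by every actuator, the test is a sign-rank bound, which fixes the optimal rate and the complexity of the design problem. The test carries over to static sensors in large plants with a rich sequence of fast modes.

When Assumption 2 fails we have proved only necessity, and Example 3 shows that further obstructions can occur. We have not bounded the order of the filters or the number of fast modes required.

## REFERENCES

[1] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "An unknown input multi-observer approach for estimation, attack isolation, and control of LTI systems under actuator attacks," arXiv:1811.10159, 2018.

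[2] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "An unknown input multi-observer approach for estimation and control under adversarial attacks," arXiv:1904.04237, 2019.

[3] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," in *Proc. American Control Conference*, 2015.

[4] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[5] H. Sandberg and A. M. H. Teixeira, "From control system security indices to attack identifiability," arXiv:1604.05476, 2016.

[6] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada, "Securing state estimation under sensor and actuator attacks: Theory and design," arXiv:1904.01869, 2019.

[7] K. Poe, E. Mallada, and R. Vidal, "Invertibility of discrete-time linear systems with sparse inputs," arXiv:2403.20294, 2024.

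[8] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[9] B. D. O. Anderson and M. Deistler, "Properties of zero-free transfer function matrices," *SICE J. Control, Measurement, and System Integration*, vol. 1, 2008.

[10] A. Saberi and P. Sannuti, "Squaring down by static and dynamic compensators," *IEEE Trans. Automatic Control*, vol. 33, 1988.

[11] J. Leventides and N. Karcanias, "Structured squaring down and zero assignment," *Int. J. Control*, vol. 81, 2008.

[12] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[13] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[14] M. Fujita and E. Shimemura, "Integrity against arbitrary feedback-loop failure in linear multivariable control systems," *Automatica*, vol. 24, 1988.

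[15] V. Blondel, M. Gevers, R. Mortini, and R. Rupp, "Simultaneous stabilization of three or more plants: Conditions on the positive real axis do not suffice," *SIAM J. Control and Optimization*, vol. 32, 1994.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra and its Applications*, vol. 50, 1983.

[18] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[19] R. Basri, P. F. Felzenszwalb, R. B. Girshick, D. W. Jacobs, and C. J. Klivans, "Visibility constraints on features of 3D objects," in *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 2009.

[20] A. Bhangale and S. Kopparty, "The complexity of computing the minimum rank of a sign pattern matrix," arXiv:1503.04486, 2015.

[21] N. Alon, S. Moran, and A. Yehudayoff, "Sign rank versus VC dimension," arXiv:1503.07648, 2015.
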